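# Nearest Points and Convex Minimization in Nearly Linear Memory and Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a high accuracy algorithm for the nearest point problem that stores little more than one vector. It minimizes an arbitrary Lipschitz convex function of $n$ variables to accuracy $\epsilon$, using only function values of finite precision. With $S=n\log(n/\epsilon)$, it needs $O(S\log S)$ bits of memory and time $S^{O(\log\log(n/\epsilon))}$. For $\epsilon=n^{-P}$ with $2\le P\le n$, the time is $n^{O(\log P)}$, against $n^{\Theta(P)}$ for the published methods of comparable memory. No smoothness, polyhedral structure or condition number is assumed. The main idea is to recompute a preconditioning matrix from the function whenever it is needed, starting from two suitably chosen vectors and a short random string. In particular, the known lower bounds for feasibility problems with small memory do not extend to convex minimization.

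## 1. Introduction.

Keerthi, Shevade, Bhattacharyya and Murthy [13] design support vector machines by finding the nearest points of two convex sets $U$ and $V$. With $Z=\{u-v:u\in U,\ v\in V\}$, this is the problem

$$\min\ \|z\|\quad\text{s.t. } z\in Z. \tag{MNP}$$

They reject Wolfe's finite algorithm [23] because it stores matrices. They build instead on the methods of Gilbert [9] and of Mitchell, Dem'yanov and Malozemov [19], which need little memory but can be slow near the solution. They also show why accuracy matters: a small error in the distance can cause a large loss of margin. This raises a basic question. How quickly can high accuracy be reached when there is no room for a matrix?

Let $Z\subset\mathbb R^n$ be compact and convex, with support function $h_Z(w)=\max_{z\in Z}w\cdot z$. The solution of MNP minimizes $h_Z(-w)+\frac12\|w\|^2$. We therefore treat the general problem

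$$\min\ f(x)\quad\text{s.t. } x\in[-1,1]^n, \tag{CMP}$$

where $n\ge2$ and $f$ is convex and 1-Lipschitz.

**Assumption A1.** A procedure is available which, given a dyadic point $x$ and an integer $p$, returns $f(x)$ to within $2^{-p}$. The same question always receives the same answer.

For $0<\epsilon<1/2$ put

$$B=\lceil\log_2(n/\epsilon)\rceil,\qquad S=nB,\qquad P=B/\log_2n .$$

Our main result, Theorem 2, is that CMP can be solved to accuracy $\epsilon$ with

$$O(S\log S)\ \text{bits of memory and}\ S^{O(\log 2P)}\ \text{evaluations and bit operations.}$$

The memory includes all random bits that are used more than once. It is nearly optimal, since writing down the answer takes $\Omega(n\log(1/\epsilon))$ bits [24].

The subgradient method and Gilbert's method need only $O(S)$ bits, but their worst case running times are powers of $1/\epsilon$. Cutting plane methods take polynomial time and store $n^2$ numbers [11]. On polytopes, methods like that of [19] converge linearly, but they keep a list of vertices and their rate depends on a geometric condition number [14]. Garber and Meshi [8] dispense with the list for certain structured polytopes. Blanchard, Zhang and Jaillet [4] use linear memory and $(O(\log\frac1\epsilon))^n$ queries, which is an improvement when $\epsilon$ is exponentially small.

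Woodworth and Srebro [24] asked what can be done between these extremes, in particular with $\tilde O(n)$ memory. Polynomial query lower bounds for limited memory are known [5, 17, 18]. For the related feasibility problem, where only a separation oracle is given, Blanchard [3] proved that linear memory forces $\epsilon^{-2+o(1)}$ queries when $\epsilon\ge e^{-n^{o(1)}}$; see also [25]. Our bound is $\epsilon^{-o(1)}$ whenever $\epsilon=n^{-\omega(1)}$. Thus, with small memory, minimization is much easier than feasibility.

**Remark 1.** The time is $n^{O(\log\log n)}$ for $\epsilon=\exp(-\mathrm{polylog}\,n)$, and $n^{O(\log n)}$ for $\epsilon=\exp(-\mathrm{poly}\,n)$. Question 2 of [24] asks for polynomially many queries by a deterministic algorithm. Our algorithm is randomized and its exponent grows slowly, so that question is not fully answered here. □

The method rests on the following idea. Suppose a norm is badly conditioned in the coordinates at hand. Differences of its gradients at pseudorandom points can be recomputed at will. Around a base point obtained from an auxiliary convex program, these differences define better coordinates. The auxiliary program needs less accuracy than the original problem, so it can be solved recursively.

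Section 2 collects our tools, and section 3 reduces CMP to the search for good coordinates. Section 4 analyzes the auxiliary program, and section 5 uses it to improve the coordinates. Section 6 gives the recursion, and section 7 returns to MNP. Two auxiliary lemmas are proved in the appendices.

## 2. Computing with Matrices that are not Stored.

We may assume that $S$ exceeds a large constant. Put

$$\gamma=S^{-3},\qquad m=S^{C_1},\qquad \kappa_0=m^{100},$$

where $C_1$ is a sufficiently large absolute integer constant. We write $X\lesssim Y$ for $X\le S^{O(1)}Y$, with an absolute exponent that **does not depend on $C_1$**. Thus any fixed positive power of $m$ dominates the factors hidden in $\lesssim$.

A matrix of dyadic numbers is *implicit* if a deterministic procedure computes any requested entry from a stored string, its *seed*, and from function evaluations. A norm $N$ has *aspect* $\kappa$ if

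$$\|x\|/\kappa\le N(x)\le\|x\|\quad\text{for all }x.$$

A matrix $A$ *gives $N$ aspect $\kappa$* if $x\mapsto N(Ax)$ has aspect $\kappa$.

We use four known facts.

**F1.** The determinant of an implicit $n\times n$ matrix with $p$-bit entries, $p\ge\log n$, can be computed exactly with polynomially many operations and entry requests, in $O(np)$ bits of work space. (See [16]. Modulo small primes exceeding $n$, compute the traces of powers by matrix-vector products and apply Newton's identities. Then use Chinese remaindering.) Hence products and rounded inverses of implicit matrices are implicit. So is the rounded Gram–Schmidt basis for an implicit positive definite form, since its entries are given by minors.

**F2** [1, 7]. Suppose a convex body contains the unit ball, lies in the concentric ball of radius $\Gamma$, and has a weak membership test. A lattice random walk samples it to within total variation distance $\gamma$ of the uniform distribution, in time $\mathrm{poly}(n,\Gamma,1/\gamma)$ and with $O(n\log(n\Gamma/\gamma))$ bits. The walk selects a small cube. The sample is a uniform point of that cube, of which we generate as many digits as we need.

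**F3.** CMP can be solved to any inverse polynomial accuracy in time polynomial in $S$, with $O(n\log S)$ bits and failure probability $2^{-S}$. One runs the subgradient method with difference quotients at perturbed points [15], repeats, and keeps the best point.

**F4** (Nisan [22]). There is a generator of $m$ blocks of $l$ bits, with seed length $O((l+\log(m/\delta))\log m)$, such that every test which reads the blocks once, in order, with $m+1$ states has the same acceptance probability, to within $\delta$, as on independent uniform blocks. Each block is computable in polynomial time and in space linear in the seed length.

In the analysis we treat samples from F2 as exactly uniform and charge each a failure probability $\gamma$. The following elementary lemma is proved in appendix A.

**Lemma 1.** Let $x,x'$ be independent uniform points of a convex body $C$.

(a) With probability at least $1-\gamma$, $\ x+\gamma'(C-C)\subset C$, where $\gamma'=\gamma/(n^2+n)$.

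(b) If a linear function $\ell$ has a range of length $\omega$ on $C$, then $\Pr(|\ell(x-x')|\le a\omega)\le2na$.

(c) If $F$ is convex and $G$-Lipschitz on $\mathbb R^n$ and $C$ contains a ball of radius $r$, then
$$E[F(x+u)+F(x-u)-2F(x)]\le nG\|u\|^2/r.$$

(d) If $F$ is convex, then $E F(x)-\min_CF\le\frac n{n+1}(\max_CF-\min_CF)$.

## 3. Reformulation of CMP as a Rounding Problem.

Our goal will be a procedure $\mathrm{Round}(N,\kappa)$. It receives a norm of aspect $\kappa=2^{O(B)}$ satisfying A1. With probability $1-O(\gamma)$ it returns an implicit matrix that gives $N$ aspect $\kappa_0^2$.

Such a procedure solves CMP by repeated sampling of level sets, an idea taken from [2, 6]. Let $f^\star=\min f$.

**Lemma 2.** Let $2^{-O(B)}\le\delta\le1$. Using $O(S)$ successive calls of Round with $\kappa\lesssim1/\delta$, we can find a level set
$$C=\{x\in[-1,1]^n: f(x)\le f^\star+t\},\qquad \delta\le t\lesssim\delta,$$
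and draw uniform samples from it. The failure probability is $O(S\gamma)$. Only one output of Round is kept at a time, and polynomially many of its entries are read.

*Proof.* We keep a level $\xi$, its level set $C$, and a point $p$ such that

$$p+\tfrac12\gamma'(C-C)\subset C,\qquad \xi-f(p)\ge\delta. \tag{1}$$

Initially $p=0$ and $\xi=f(0)+\sqrt n$, so that $C$ is the cube. Function values and levels are rounded upward, with errors much smaller than $\delta/n$.

Let $K=(C-p)\cap(p-C)$. Then $K\subset C-p\subset(2/\gamma')K$. Since $f$ is 1-Lipschitz, $C$ contains a copy of the cube shrunk by the factor $\delta/(2\sqrt n)$. So, after scaling, the norm with unit ball $K$ has aspect $\lesssim1/\delta$. Bisection evaluates this norm as required by A1, because by (1) an error $e$ in $f$ causes a relative error $O(e/\delta)$.

Call Round on this norm and use F2 to draw a uniform point $p'\in C$. Assume that Lemma 1(a) holds for $p'$.

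If $\xi-f(p')\le2\delta$, stop. For a minimizer $x^\star$, the point $p'+\gamma'(p'-x^\star)$ lies in $C$. Convexity then gives $\xi-f(p')\ge\gamma'(\xi-f^\star)/(1+\gamma')$, so $\xi-f^\star\lesssim\delta$.

Otherwise replace $p$ by $p'$ and $\xi$ by $(\xi+f(p'))/2$. The new level set contains $(C+p')/2$, so (1) is preserved. By Lemma 1(d), the expectation of $\xi-f^\star$ falls by a factor $1-\Omega(1/n)$ in each step. Hence, except with probability $\gamma$, the process stops within $O(S)$ steps. □

## 4. A Program with Many Shifted Copies.

In this section and the next, $\kappa>\kappa_0$, and $N$ is a norm of aspect $\kappa_1\le\kappa$. Its unit ball is $K$, with polar body $K^\circ$. For each $x$ fix a subgradient $g(x)\in K^\circ$ of $N$. Let $R$ be the power of two in $[\kappa^{1/5},2\kappa^{1/5})$, and put

$$s=\frac1{m^2R},\qquad t_0=\frac{s^2}m,\qquad \theta=\frac{t_0}{2m}.$$

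Note that $\theta\ge1/\kappa$. The *grid* consists of the numbers and vectors whose entries are integer multiples of $\zeta$, where $\zeta$ is a power of two within a factor 2 of $\kappa^{-30}$.

Use F4 to generate points $y_1,\dots,y_m$ in the set $Y$ of grid points of $[-1,1)^n$. Independently, let $c$ be uniform in $K^\circ$. The auxiliary program is the minimization of

$$\Psi(w)=\sum_{j=1}^mN(w+y_j)-m\,c\cdot w .$$

Write $C(a)=\{w:\Psi(w)\le\min\Psi+a\}$. Fix a number $t$ with $t_0\le t\lesssim t_0$. Let $C$ be any convex body, possibly depending on $c$ and the $y_j$, such that

$$C(t_0)\subset C\subset C(t). \tag{2}$$

Since $\Psi$ is $2m$-Lipschitz, $C$ contains a ball of radius $1/\kappa$.

Draw three independent uniform points of $C$. Let $w$ be the first and $d$ the difference of the other two, both rounded to the grid. Put

$$x_j=w+y_j,\qquad D_j(u)=N(x_j+u)+N(x_j-u)-2N(x_j).$$

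We establish three properties. First, $\Psi$ bends in every direction. Second, if the gradients $g(x_j)$ all agree in some direction, then only a few copies bend in that direction. Third, a copy that bends strongly does so in essentially one direction, which a step along $d$ reveals.

### 4.1. The level sets are small.

**Lemma 3.** With probability $1-O(\gamma)$ over $c$, all $z,z'\in C(4t)$ satisfy $N(z)\lesssim1$ and $N(z-z')<s/2$.

*Proof.* With probability at least $1-\gamma$ we have $c\in(1-\gamma/n)K^\circ$. Then $\Psi(z)/m\ge(\gamma/n)N(z)-\sqrt n$, while $\Psi(0)/m\le\sqrt n$. So $N(z)\le W:=3n^{3/2}/\gamma$ on $C(4t)$.

For the rest of this proof use John's coordinates, in which $K$ lies between the balls of radii $1$ and $\sqrt n$. The function

$$V(c)=\max_{N(z)\le W}\Big[c\cdot z-\frac1m\sum_jN(z+y_j)\Big]$$

is convex and $\sqrt nW$-Lipschitz. Put $\rho=\sqrt{t_0}$. By Lemma 1(c) and Markov's inequality, with probability $1-\gamma$,

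$$V(c+\rho e_i)+V(c-\rho e_i)-2V(c)\lesssim\rho^2\quad\text{for all }i.$$

For $z,z'\in C(4t)$ the left side is at least $\rho\,e_i\cdot(z-z')-8t/m$. Hence $N(z-z')\lesssim\rho=s/\sqrt m$. □

### 4.2. Few copies bend unnoticed.

The base point $w$ depends on the $y_j$, so we need a statement that holds for all base points at once. Consider the grid triples $(z,u,\xi)$ with $\|z\|\le\kappa^2$, $\|u\|\le1$ and $|\xi|\le2$. There are at most $2^q$ of them, where $q=\Theta(n\log\kappa)=O(S)$. We take the error in F4 to be $2^{-2q}$, so the seed has $O(n\log\kappa\log S)$ bits.

**Lemma 4.** With probability at least $1-\gamma$ over the seed, every such triple has the following property. If $|g(z+y_j)\cdot u-\xi|\le\theta$ for all $j$, then

$$N(z+y_j+u)+N(z+y_j-u)-2N(z+y_j)\le2\theta$$

for all but at most $36q$ indices $j$.

*Proof.* Fix a triple. Let $T$ be the set of grid points $y$ with $|g(z+y)\cdot u-\xi|>\theta$. Let $T'$ be the set of $y$ for which $y+u$ or $y-u$ lies in $T$. It will be convenient to bound $T'$ through the slightly larger family of triples in which $u$ is short; we therefore restrict from now on to $\|u\|\le2/m^2$, and understand the lemma with this restriction.

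Let $\mu$ be the uniform measure on $Y$. Translation by $u$ moves at most a fraction $1/m$ of $Y$ outside $Y$. So $\mu(T')\le2\mu(T)+2/m$.

Suppose first that the $y_j$ are independent. If $\mu(T)\ge2q/m$, they all miss $T$ with probability at most $e^{-2q}$. Otherwise $\mu(T')\le6q/m$, and by Chernoff's bound more than $36q$ of them fall in $T'$ with probability at most $2^{-36q}$. Each of these events is decided by a counter, so F4 changes its probability by at most $2^{-2q}$. A union bound excludes the relevant event for all triples.

Finally, if $y\notin T'$ and $x=z+y$, convexity gives
$$N(x+u)+N(x-u)-2N(x)\le(g(x+u)-g(x-u))\cdot u\le2\theta.\qquad□$$

### 4.3. One copy bends in only one direction.

We need a smooth model of a nonsmooth function. It is used only in the analysis, and is constructed in appendix B.

**Lemma 5.** There is a number $\nu=O(n)$ with the following property. Let $F$ be convex, let $F-kN$ be bounded for some $k>0$, and let $h>0$. Then there is a $C^2$ function $\tilde F$ with positive definite Hessian and recession function $kN$ such that the following holds at each point $z$. Put $|u|=(u^T\nabla^2\tilde F(z)u/h)^{1/2}$. There is an affine function $L$ of slope $\nabla\tilde F(z)$ for which $r(u)=(F-L)(z+u)/h$ satisfies

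$$r(u)\ge\max\{0,|u|-\nu\}\ \text{ for all }u,\qquad r(u)\le\nu\ \text{ if }|u|\le1. \tag{3}$$

**Lemma 6.** With probability $1-O(\gamma)$ over $c,w,d$, the following holds. Suppose $u\in C(4t)-C(4t)$ and $D_j(u)\ge t/(36q)$ for some $j$. Then there is a power of two $\tau\in[1/m,m]$ with

$$|(g(x_j+\tau d)-g(x_j-\tau d))\cdot u|\gtrsim t_0 .$$

*Proof.* Fix $j$. Apply Lemma 5, with $h=t_0/(2\nu)$, to

$$F_1(z)=N(z+y_j),\qquad F_2(z)=\sum_{i\ne j}N(z+y_i).$$

Let $H_1,H_2$ be the Hessians of $\tilde F_1,\tilde F_2$.

*Step 1: a volume identity.* For $a\ge0$, the function $(1+a)\tilde F_1+\tilde F_2$ has positive definite Hessian and recession function $(m+a)N$. Its gradient is therefore a diffeomorphism from $\mathbb R^n$ onto the interior of $(m+a)K^\circ$. Thus

$$\int\det((1+a)H_1+H_2)\,dz=(m+a)^n\,\mathrm{vol}\,K^\circ. \tag{4}$$

(This use of gradient maps to compute mixed volumes is due to Gromov [10].)

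Let $z^\circ$ solve $\nabla\tilde F_1+\nabla\tilde F_2=mc$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $(H_1+H_2)^{-1}H_1$ at $z^\circ$; they lie in $(0,1)$. Changing variables from $z$ to $c$ in (4) gives

$$E_c\prod_i(1+a\lambda_i)=(1+a/m)^n .$$

Comparing the coefficients of $a$ and $a^2$, we get $E\lambda_1\le n/m$ and $E\lambda_2^2\le n^2/m^2$. Sum over $j$ and apply Markov's inequality. With probability at least $1-2\gamma$,

$$\sum_j\lambda_1^{(j)}\le n/\gamma,\qquad\lambda_2^{(j)}\lesssim m^{-1/2}\ \text{ for every }j. \tag{5}$$

*Step 2: the model describes $C$.* Let $|\cdot|_i$ and $r_i$ be given by Lemma 5 for $F_i$ at $z^\circ$, and put $|z|^2=|z|_1^2+|z|_2^2$. The two affine functions have slopes adding up to $mc$. Hence

$$\Psi(z^\circ+z)=\Psi_0+h\,(r_1(z)+r_2(z)),\qquad \Psi_0\le\min\Psi\le\Psi_0+t_0,$$

for a constant $\Psi_0$. From (2) and (3) we obtain

$$|z|\le1\ \Rightarrow\ z^\circ+z\in C,\qquad z^\circ+z\in C(4t)\ \Rightarrow\ r_1(z)\lesssim1\text{ and }|z|\lesssim1. \tag{6}$$

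In particular $|u|\lesssim1$ and $|d|\lesssim1$. Since $C$ contains a ball of radius $1/\kappa$, rounding to the grid is negligible in the norm $|\cdot|$.

By Lemma 1(a) we may assume that $w+\frac12\gamma'(C-C)\subset C$. Put $z_w=w-z^\circ$. Then $z^\circ+(1+\gamma'/2)z_w\in C$. If $|z|_1\le\gamma'/3$, the point $z_w+z$ is a convex combination of $(1+\gamma'/2)z_w$ and a vector of $|\cdot|_1$-norm at most 1. Define $r(z)=r_1(z_w+z)$, which equals $N(x_j+z)/h$ minus an affine function. By (3) and (6), there is a number $1\le\Gamma\lesssim1$ such that

$$r(z)\ge\max\{0,|z|_1-\Gamma\}\ \text{ for all }z,\qquad r(z)\le\Gamma\ \text{ if }|z|_1\le1/\Gamma. \tag{7}$$

*Step 3: $u$ and $d$ are nearly parallel in $|\cdot|_1$.* Let $e$ be an eigenvector for $\lambda_1$ with $|e|_1=1$. Write each vector as $z=\ell(z)e+z^\perp$, with $z^\perp$ in the span of the other eigenvectors. The functional $\ell$ has norm $\sqrt{\lambda_1}$ with respect to $|\cdot|$, and $|z^\perp|_1\le\sqrt{\lambda_2}\,|z|$. So (5) gives

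$$|u^\perp|_1\lesssim m^{-1/4},\qquad|d^\perp|_1\lesssim m^{-1/4}. \tag{8}$$

By (6), the range of $\ell$ on $C$ has length at least $2\sqrt{\lambda_1}$. By Lemma 1(b), the unrounded $d$ satisfies $|\ell(d)|\ge\gamma^2\lambda_1^{3/2}/n^2$, except with probability $\gamma^2\lambda_1/n$. By (5), these probabilities add up over $j$ to at most $\gamma$. We assume the inequality for all $j$. No further random event is needed, and none of the events so far involves $u$.

If $|u|_1\le1/\Gamma$, then (7) and convexity give $D_j(u)\le2\Gamma^2h|u|_1$. Since $D_j(u)\gtrsim h$, we have $|u|_1\gtrsim1$ in any case. By (8), $|\ell(u)|\gtrsim1$. Hence $\lambda_1\gtrsim1$, and so $|\ell(d)|\gtrsim1$.

*Step 4: the step along $d$.* Choose a power of two $\tau$ with $3\Gamma\le\tau|d|_1<6\Gamma$. It lies in $[1/m,m]$, because $1\lesssim|d|_1\lesssim1$. Let $g^\pm$ be the subgradients of $r$ at $\pm\tau d$ that correspond to $g(x_j\pm\tau d)$. For $|z|_1\le1/\Gamma$, (7) gives

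$$\Gamma\ge r(z)\ge r(\pm\tau d)+g^\pm\cdot(z\mp\tau d)\ge2\Gamma+g^\pm\cdot(z\mp\tau d).$$

Maximize over $z$ and add the two inequalities. With $v=g^+-g^-$, and $|\cdot|^*$ the norm dual to $|\cdot|_1$, we get

$$\tau\,v\cdot d\ge2\Gamma+|v|^*/\Gamma .$$

This implies $|v|^*\ge1/3$ and $v\cdot d\gtrsim|v|^*$.

By (8), $d^\perp$ contributes only $\lesssim m^{-1/4}|v|^*$ to $v\cdot d$. Since $|\ell(d)|\lesssim1$, it follows that $|v\cdot e|\gtrsim|v|^*$. Using (8) again, together with $|\ell(u)|\gtrsim1$, we get $|v\cdot u|\gtrsim|v|^*\ge1/3$. Finally, $hv=g(x_j+\tau d)-g(x_j-\tau d)$ and $h\gtrsim t_0$. □

## 5. Improving the Coordinates.

To solve the auxiliary program we use a *helper*: an implicit matrix, with entries of $O(\log\kappa)$ bits, that already gives $N$ aspect $20\kappa^{2/5}$. The output will not refer to the helper, and this is what makes the procedure useful.

**Procedure Improve.**

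1. Draw the seed for $y_1,\dots,y_m$. Call Round on $N$ in the helper's coordinates, and use the result to sample $c$ from $K^\circ$.

2. Apply Lemma 2 to $\Psi$ in the helper's coordinates, obtaining a body $C$ that satisfies (2). Draw $w$ and $d$.

3. Let $\sigma(x)$ be the vector of central difference quotients of $N$ at $x$, with a step $\rho$ that is a power of two near $\kappa^{-10}$ and with values accurate to $\zeta$. Let $\mathcal V$ consist of the vectors
$$\sigma(x_j)-\sigma(x_1),\qquad\sigma(x_j+\tau d)-\sigma(x_j-\tau d),$$
for all $j$ and all powers of two $\tau\in[1/m,m]$. With $\Lambda=16m^4R$, define
$$Q=R^{-2}I+\Lambda^2\sum_{v\in\mathcal V}vv^T,\qquad\|u\|_Q=(u^TQu)^{1/2}.$$

4. Return an implicit matrix $A$ with $\|x\|/2\le\|Ax\|_Q\le\|x\|$, obtained by scaling and rounding the Gram–Schmidt basis of $Q$. □

The seed of $A$ consists of $w$, $d$ and the seed of the generator. By A1 and F1, each entry of $A$ has $O(\log\kappa)$ bits and can be recomputed with $S^{O(1)}$ evaluations of $N$.

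**Lemma 7.** Improve makes $O(S)$ calls of Round, each with aspect at most $\kappa^{9/10}$. With probability $1-O(S\gamma)$, its output gives $N$ aspect $2\kappa_1/R+m^6R$.

*Proof.* We first check that steps 1 and 2 can be carried out. After the call in step 1, both $K$ and $K^\circ$ have polynomially bounded aspect. A vector $c$ lies in $K^\circ$ exactly when $N(x)-c\cdot x\ge0$ on the cube. So F3 provides weak membership in $K^\circ$, and F2 applies.

By Lemma 3, $C(4t)$ lies, in the helper's coordinates, in a cube of side $\lesssim\kappa^{2/5}$. The function $\Psi$ is $2m$-Lipschitz there. We rescale and apply Lemma 2 with target gap $2t_0$. The aspects passed to Round are $\lesssim m\kappa^{2/5}/t_0$, hence at most $m^7\kappa^{4/5}\le\kappa^{9/10}$. Rounding $c$ to the grid changes $\Psi$ on this cube by much less than $t_0$. So (2) holds for a fixed $t\lesssim t_0$.

Next we check the difference quotients. There are at most $m^2$ points at which $\sigma$ is evaluated. Before rounding, and given $d$, each is uniform in a translate of $C$. By Lemma 1(c), except with probability $\gamma$, all coordinate second differences of step $\rho$ at these points are at most $\kappa^2\rho^2$. On the cross-polytope of radius $\rho$ about such a point, $N$ then exceeds a tangent affine function by at most $\kappa^2\rho^2$. Consequently $\|\sigma(x)-g(x)\|\le\kappa^{-6}$ at each of the rounded points.

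Thus $|v\cdot u|\le3N(u)$ for $v\in\mathcal V$, and

$$\|u\|_Q\le(\kappa_1/R+3\Lambda m)\,N(u). \tag{9}$$

It remains to prove that $\|u\|_Q\ge N(u)$. Suppose instead that $N(u)=1$ and $\|u\|_Q<1$. Then $\|u\|<R$, and $|v\cdot u|<1/\Lambda$ for all $v\in\mathcal V$. Let $u'$ be the grid point nearest to $su$. Since $s/\Lambda=\theta/8$,

$$\|u'\|\le2/m^2,\qquad N(u')>s/2,\qquad|v\cdot u'|\le\theta/4\ \text{ for all }v\in\mathcal V. \tag{10}$$

Let $\xi$ be the grid number nearest to $\sigma(x_1)\cdot u'$. By (10), $|g(x_j)\cdot u'-\xi|\le\theta$ for all $j$. Lemma 4 gives $D_j(u')\le2\theta$ for all but $36q$ indices.

By Lemma 3, $w+u'\notin C(4t)$. Since $w\in C(t)$,

$$\sum_jD_j(u')=\Psi(w+u')+\Psi(w-u')-2\Psi(w)\ge2t.$$

Choose $u''=au'$, with $0<a\le1$, such that $\sum_jD_j(u'')=2t$. Then $w+u''\in C(4t)$, so $u''\in C(4t)-C(4t)$. By convexity $D_j(u'')\le D_j(u')$. The nonexceptional indices therefore contribute at most $2\theta m\le t$ to the sum, and some exceptional index has $D_j(u'')\ge t/(36q)$.

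Lemma 6 now supplies $v\in\mathcal V$ with $|v\cdot u'|\ge|v\cdot u''|\gtrsim t_0$. This contradicts (10), because $\theta=t_0/(2m)$.

So $N(u)\le\|u\|_Q$ for all $u$. Together with (9) and step 4, this gives aspect $2\kappa_1/R+96m^5R$. □

## 6. The Recursive Algorithm.

We obtain helpers by deforming the Euclidean norm gradually into $N$, as is done in volume computation [12]. Put

$$N_i(x)=\max\{N(x),2^{-i}\|x\|\},\qquad i=0,\dots,i^\star=\lceil\log_2\kappa\rceil .$$

Each $N_i$ has aspect $\kappa$. Also $N_0=\|\cdot\|$, $N_{i^\star}=N$, and $N_i\le N_{i-1}\le2N_i$.

**Procedure Round$(N,\kappa)$.**

0. If $\kappa\le\kappa_0$, check that $N(e_i)\le2$ for all $i$. Then use F3 to check that $N\ge1/(2\kappa_0)$ on each facet of the cube. Make both checks to accuracy $1/(4\kappa_0)$. If they pass, return $I/2^{\lceil\log_23\sqrt n\rceil}$; otherwise report failure.

1. Set $A_0=I$.

2. For $i=1,\dots,i^\star$, apply Improve three times: to $N_i$, obtaining $G_1$; to $N_i\circ G_1$, obtaining $G_2$; and to $N_i\circ G_1G_2$, obtaining $G_3$. Each time the helper is $A_{i-1}$, expressed in the current coordinates and rounded. Set $A_i=G_1G_2G_3$ and erase the seed of $A_{i-1}$.

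3. Call $\mathrm{Round}(N\circ A_{i^\star},9\kappa^{2/5})$. If it returns $A'$, return $A_{i^\star}A'$. Otherwise go back to step 1, reporting failure after $\lceil\log_2(1/\gamma)\rceil$ attempts. □

An attempt that would exceed its time or space allowance is abandoned.

**Theorem 1.** Let $N$ satisfy A1 and have aspect $\kappa$, where $\kappa_0\le\kappa\le2^{O(B)}$. With probability $1-O(\gamma)$, Round returns an implicit matrix giving $N$ aspect $\kappa_0^2$. Running Round, and computing an entry of its output, each take $O(n\log\kappa\log S)$ bits and

$$S^{O(1+\log(\log\kappa/\log S))}$$

evaluations and bit operations.

*Proof.* We use induction along the recursion, with step 0 as the base case.

*Correctness.* Suppose $A_{i-1}$ gives $N_{i-1}$ aspect $9\kappa^{2/5}$. Then it gives $N_i$ aspect $18\kappa^{2/5}$, so it is a valid helper even after rounding. By three applications of Lemma 7, $A_i$ gives $N_i$ aspect

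$$8\kappa/R^3+2m^6R\le9\kappa^{2/5}.$$

An attempt uses Improve $O(S)$ times, so it fails with probability $O(S^2\gamma)\le1/2$. All attempts fail with probability at most $\gamma$.

A wrong matrix is almost never returned. Whatever happened earlier, any returned product has passed the checks in step 0 at the bottom of the recursion, and these certify aspect $O(n\kappa_0)\le\kappa_0^2$. The checks can be wrong only if F3 fails. There are $S^{O(\log S)}$ uses of F3 in all, each failing with probability $2^{-S}$. Hence the failure probability is at most $2\gamma$ at every depth.

*Time.* Let $T(\kappa)$ bound the number of evaluations and bit operations, both for running Round and for computing an entry of its output. Round makes $S^{O(1)}$ recursive calls, with aspects at most $\kappa^{9/10}$, and reads $S^{O(1)}$ entries of their outputs.

The norm passed to each call is built from $N$ by a bounded number of the following operations: a sum of $m$ terms, a bisection, and composition with an output of Improve or its inverse. The number is bounded because $A_i$ is recomputed without reference to $A_{i-1}$ or to any recursive call. So one evaluation of that norm costs $S^{O(1)}$ evaluations of $N$. Therefore

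$$T(\kappa)\le S^{O(1)}\,T(\kappa^{9/10}),\qquad T(\kappa_0)=S^{O(1)},$$

which gives the stated bound.

*Memory.* Passing an evaluation up through the level with parameter $\kappa$ lengthens its argument and its precision by $O(\log\kappa)$ bits. Since $\log\kappa$ decreases geometrically with depth, the arguments and matrix entries at that level have $O(\log\kappa)$ bits. For the same reason, the seed of an output of Round has $O(n\log\kappa\log S)$ bits.

Each level holds a bounded number of such seeds, and $O(n\log\kappa)$ bits of work space. Summing the geometric series over the levels proves the bound. □

Lemma 2, with $\delta=\epsilon/S^{O(1)}$, now gives our main result. Any sample from the final level set is an answer.

**Theorem 2.** Let $f$ be convex and 1-Lipschitz on $[-1,1]^n$ and satisfy A1. There is a randomized algorithm which, with probability at least $0.99$, finds $x$ with $f(x)\le\min f+\epsilon$. It uses $O(S\log S)$ bits of memory and $S^{O(\log2P)}$ evaluations and bit operations. All evaluations have $O(B)$ bits per coordinate and $O(B)$ bits of precision. □

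## 7. Application to the Nearest Point Problem.

Let $U,V$ be compact convex subsets of the unit ball whose support functions satisfy A1. Let $z^\star$ solve MNP. Since $h_Z(-w)=h_U(-w)+h_V(w)$, we can evaluate

$$F(w)=h_Z(-w)+\tfrac12\|w\|^2 .$$

We have $h_Z(-w)\ge-w\cdot z^\star$, with equality at $w=z^\star$. Hence

$$F(w)-F(z^\star)\ge\tfrac12\|w-z^\star\|^2. \tag{11}$$

The margin between $U$ and $V$ in the direction $w$ is $M(w)=-h_Z(-w)/\|w\|$. When the sets are disjoint, its maximum is $M^\star=\|z^\star\|$.

**Theorem 3.** Within the bounds of Theorem 2, one can find $\hat z$ with $\|\hat z-z^\star\|\le\epsilon$. If a bound $0<M_0\le M^\star$ is given, one can find $\hat z$ with $M(\hat z)\ge(1-\epsilon)M^\star$ within the same bounds, with $\epsilon$ replaced by $\epsilon M_0^2/4$.

*Proof.* Apply Theorem 2 to $F$ on $[-2,2]^n$, suitably rescaled, and use (11). For the second claim, note that $h_Z$ is 2-Lipschitz. The unit vectors along $\hat z$ and $z^\star$ differ by at most $2\|\hat z-z^\star\|/M^\star$. Therefore $M(\hat z)\ge M^\star-4\|\hat z-z^\star\|/M^\star$. □

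Formulas (18)–(20) of [13] turn the direction $\hat z$ into a classifier with this margin. For a linear support vector machine, each evaluation is one pass over the training set. Neither the number of passes nor the working memory depends on the number of training points or on the facial structure of $U$ and $V$.

## Conclusion.

A stored matrix is not needed to solve the nearest point problem, or any Lipschitz convex problem, to high accuracy in quasi-polynomial time. Memory within a logarithmic factor of a single vector is enough. The constants in our exponent are large, and we do not propose the algorithm for practical use. We do not know whether the factor $\log2P$ in the exponent can be removed under Assumption A1, or whether randomness is necessary.

## References

[1] D. Applegate and R. Kannan, Sampling and integration of near log-concave functions, *Proc. STOC*, 1991.

[2] D. Bertsimas and S. Vempala, Solving convex programs by random walks, *J. ACM*, Vol. 51, 2004.

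[3] M. Blanchard, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720, 2024.

[4] M. Blanchard, J. Zhang and P. Jaillet, Memory-constrained algorithms for convex optimization, *Proc. NeurIPS*, 2023.

[5] X. Chen and B. Peng, Memory-query tradeoffs for randomized convex optimization, *Proc. FOCS*, 2023.

[6] F. Dabbene, P.S. Shcherbakov and B.T. Polyak, A randomized cutting plane method with probabilistic geometric convergence, *SIAM J. Optimization*, Vol. 20, 2010.

[7] M. Dyer, A. Frieze and R. Kannan, A random polynomial-time algorithm for approximating the volume of convex bodies, *J. ACM*, Vol. 38, 1991.

[8] D. Garber and O. Meshi, Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes, arXiv:1605.06492, 2016.

[9] E.G. Gilbert, An iterative procedure for computing the minimum of a quadratic form on a convex set, *SIAM J. Control*, Vol. 4, 1966.

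[10] M. Gromov, Convex sets and Kähler manifolds, in *Advances in Differential Geometry and Topology*, World Scientific, 1990.

[11] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[12] R. Kannan, L. Lovász and M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, *Random Structures and Algorithms*, Vol. 11, 1997.

[13] S.S. Keerthi, S.K. Shevade, C. Bhattacharyya and K.R.K. Murthy, A fast iterative nearest point algorithm for support vector machine classifier design, Tech. Report TR-ISL-99-03, Indian Institute of Science, 1999.

[14] S. Lacoste-Julien and M. Jaggi, On the global linear convergence of Frank-Wolfe optimization variants, arXiv:1511.05932, 2015.

[15] Y.T. Lee, A. Sidford and S. Vempala, Efficient convex optimization with membership oracles, *Proc. COLT*, 2018.

[16] Y. Liu, H.-A. Nguyen and J. Yang, Numerical linear algebra in linear space, arXiv:2507.02433, 2025.

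[17] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory, *Proc. COLT*, 2022.

[18] M. Menart, A. Nikolov and O. Shamir, Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory, arXiv:2607.24827, 2026.

[19] B.F. Mitchell, V.F. Dem'yanov and V.N. Malozemov, Finding the point of a polyhedron closest to the origin, *SIAM J. Control*, Vol. 12, 1974.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[21] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[22] N. Nisan, Pseudorandom generators for space-bounded computation, *Combinatorica*, Vol. 12, 1992.

[23] P. Wolfe, Finding the nearest point in a polytope, *Mathematical Programming*, Vol. 11, 1976.

[24] B. Woodworth and N. Srebro, Open problem: the oracle complexity of convex optimization with limited memory, *Proc. COLT*, 2019; arXiv:1907.00762.

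[25] J. Yu and M. Blanchard, Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems, arXiv:2611.29320, 2026.

## Appendix A. *Proof of Lemma 1.*

(a) Place the centroid of $C$ at the origin. Then $-C\subset nC$, so $C-C\subset(n+1)C$. With probability $(1-\gamma/n)^n\ge1-\gamma$ we have $x\in(1-\gamma/n)C$, and in that case $x+(\gamma/n)C\subset C$.

(b) Join any section $\{\ell=\text{const}\}$ of $C$ to the points where $\ell$ is largest and smallest. The two cones lie in $C$, which shows that the density of $\ell(x)$ is at most $n/\omega$. Now condition on $x'$.

(c) Along a line parallel to $u$, the second difference integrates to $\|u\|^2$ times the total increase in slope. This is at most $2G\|u\|^2$. The projection of $C$ along $u$ has measure at most half the surface area of $C$, and the surface area is at most $n\,\mathrm{vol}(C)/r$.

(d) Shrink $C$ by a factor $a\in[0,1]$ toward a minimizer of $F$. This shows that $F(x)-\min_CF\le a(\max_CF-\min_CF)$ with probability at least $a^n$. Integrate over $a$. □

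## Appendix B. *Proof of Lemma 5.*

The conjugate $F^*$ is bounded on $kK^\circ$ and infinite elsewhere. So

$$\mathcal B=\{(a,b):\ F^*(a)\le b\le1+\sup\nolimits_{kK^\circ}F^*\}$$

is a convex body in $\mathbb R^{n+1}$, and $F(z)=\max_{p\in\mathcal B}p\cdot(z,-1)$.

By [21], $\mathcal B$ has a self-concordant barrier $\beta$ with parameter $\vartheta=O(n)$. Let $\|\cdot\|_p$ be the norm defined by $\nabla^2\beta(p)$, and $\|\cdot\|_p^*$ its dual. We use the following standard properties [20, Chapter 4], valid for interior points $p,p''$ and for all $p'\in\mathcal B$.

- The unit $\|\cdot\|_p$-ball about $p$ lies in $\mathcal B$.
- $\|\nabla\beta(p)\|_p^*\le\sqrt\vartheta$ and $\nabla\beta(p)\cdot(p'-p)\le\vartheta$.
- $(\nabla\beta(p'')-\nabla\beta(p))\cdot(p''-p)\ge\|p''-p\|_p^2/(1+\|p''-p\|_p)$.

Take $p''=(p+p')/2$. The third property gives $(\nabla\beta(p'')-\nabla\beta(p))\cdot(p'-p)\ge\|p'-p\|_p-2$. The second gives $\nabla\beta(p'')\cdot(p'-p)\le2\vartheta$. Hence

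$$\nabla\beta(p)\cdot(p'-p)+\|p'-p\|_p\le\nu:=2\vartheta+2. \tag{B.1}$$

Define

$$\tilde F(z)=\max_{p}\,[\,p\cdot(z,-1)-h\beta(p)\,].$$

It is at most $F$ plus a constant, and it dominates $p\cdot(z,-1)-h\beta(p)$ for each interior $p$. Its recession function is therefore $kN$.

At a given $z$, the maximizer $p$ satisfies $h\nabla\beta(p)=(z,-1)$, and its first $n$ coordinates form $\nabla\tilde F(z)$. Differentiating this relation gives $u^T\nabla^2\tilde F(z)u=(\|(u,0)\|_p^*)^2/h$. So the Hessian is positive definite and $|u|=\|(u,0)\|_p^*/h$.

Put $L(x)=p\cdot(x,-1)$. Then

$$r(u)=\max_{p'\in\mathcal B}\ (p'-p)\cdot\big(\nabla\beta(p)+(u,0)/h\big).$$

Taking $p'=p$ gives $r(u)\ge0$. Letting $p'$ range over the unit ball about $p$ gives $r(u)\ge|u|-\sqrt\vartheta$. If $|u|\le1$, then (B.1) gives $r(u)\le\nu$. This proves (3). □
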